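\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pf}{p_{\rm fl}}

\begin{document}
\title{\bf Bounded Confidence in Social Cliques of Fixed Size:\\ Almost Sure Fluctuations below $1/2$ in the Large-Network Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the clique bounded confidence model of Zhang, Yuan, Wang, Altafini and Shi, each of $n$ nodes repeatedly samples $m$ peers and moves toward their average opinion if it lies within distance $\eta$. Those authors asked for which parameters opinions fluctuate almost surely. We answer this question in the limit $n\to\infty$, for uniformly sampled cliques of any fixed size $m\geq2$ and any mixing parameter. Let the initial opinions be independent and uniform on $[0,1]$. If $\eta\geq1/2$, the limiting network reaches consensus exponentially fast. If $\eta<1/2$, then almost surely a positive fraction of the opinions never converge, and if also $\eta>1/(2m)$, none of them converge. So there is no range of $\eta$ in which all opinions settle into several clusters, whereas for $m=1$ all opinions always converge. The positive fraction result holds for every initial law with support $[0,1]$. For uniform initial opinions and $1/m<\eta<1/2$, we further show that the opinion variance and the frequency of large revisions are both $t^{-1/j+o(1)}$, where $j=\lceil m(1-2\eta)\rceil$. The threshold is visible in finite networks: the mean distance travelled by an opinion diverges with $n$ for $\eta<1/2$, and stays bounded in probability for $\eta>1/2$.
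\end{abstract}

\section{Introduction}
People often react to what a group appears to think, such as the tone of a discussion thread or the mood of a meeting. Mathematical models of this influence usually start from the averaging rule of DeGroot \cite{degroot}, under which a well connected population reaches agreement. A central task of the subject is to find the simplest changes to this rule that produce lasting disagreement and lasting change of opinion.

Bounded confidence is the standard explanation of disagreement. In the Deffuant--Weisbuch and Hegselmann--Krause models \cite{dw,hk}, nodes ignore opinions far from their own. With a common confidence bound, all opinions converge, and for small bounds they typically form several clusters \cite{lorenz,bkr}. Convergence to clusters also holds for the opinion distribution in the large-population limit of the Deffuant--Weisbuch model \cite{cf,ggl}. Lasting change has usually been obtained from an additional ingredient, such as stubborn nodes \cite{acfo}, antagonistic links \cite{sab}, or unequal bounds \cite{et,how}.

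Zhang, Yuan, Wang, Altafini and Shi \cite{source} found that identical, cooperative nodes can fluctuate if the confidence test is applied to the average opinion of a random clique. They proved that fluctuation has positive probability when each clique contains more than half of the network and the confidence bound is small. Their construction uses specially arranged initial opinions. It leaves open whether fluctuation is typical, and what happens when small groups are drawn from a large society.

In this paper we keep the clique size $m$ fixed and let the network grow. For uniform initial opinions and every $m\geq2$, the limiting network undergoes a sharp transition at confidence bound $1/2$. At and above this value it reaches consensus. Below it, fluctuation occurs with probability one, however small the confidence bound is. Averaging over two peers instead of one thus turns the whole clustering regime into a fluctuating regime. For confidence bounds between $1/m$ and $1/2$ we also determine how often large revisions occur. They become rare according to a power law whose exponent is a step function of the bound.

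Section 2 defines the model and its limit. Section 3 states the results and their consequences for finite networks, and Section 4 lists open questions. The proofs are in the Appendix.

\section{Problem Definition}

\subsection{The Social Network Model}
Fix a clique size $m\geq1$, a mixing parameter $\delta\in(0,1)$ and a confidence bound $\eta>0$. Put
\[
F(x,y)=\begin{cases}(1-\delta)x+\delta y,&|x-y|\leq\eta,\\ x,&\text{otherwise.}\end{cases}
\]
In the first case we say that $x$ \emph{accepts} $y$. At time $t=0,1,\dots$, each node $i\in\mathrm V=\{1,\dots,n\}$ selects an $m$-element set $\mathcal N_i(t)\subseteq\mathrm V$, called its clique. The dynamics of \cite{source} is
\begin{equation}\label{model}
x_i(t+1)=F\big(x_i(t),\mathbf y_i(t)\big),\qquad \mathbf y_i(t)=\frac1m\sum_{l\in\mathcal N_i(t)}x_l(t).
\end{equation}
Two assumptions are in force throughout.

\medskip
\noindent{\bf A1}. The cliques $\mathcal N_i(t)$ are uniformly distributed, mutually independent, and independent of the initial opinions.

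\medskip
\noindent{\bf A2}. The initial opinions are independent, with a common law $\mu_0$ whose support is $[0,1]$.

\medskip
We call $\mu_0$ \emph{symmetric} if it is invariant under $x\mapsto1-x$. The uniform law used in \cite{source} is symmetric. Nonuniform clique selection is allowed in \cite{source} but is not treated here.

\begin{definition}
The \emph{limit process} is defined recursively by $X_0\sim\mu_0$ and
\[
X_{t+1}=F(X_t,Y_t).
\]
Here $\mu_t$ is the law of $X_t$, and $Y_t$ is the average of $m$ fresh independent samples from $\mu_t$, called the members of the clique. The law of $Y_t$ is denoted by $\nu_t$.
\end{definition}

In particular, $X_0,Y_0,Y_1,\dots$ are independent.

\begin{proposition}\label{chaos}
For $k\leq n$ and $T\geq0$, the total variation distance between the law of $(x_i(t))_{i\leq k,\,t\leq T}$ and that of $k$ independent copies of $(X_t)_{t\leq T}$ is at most $k^2(m+1)^{2T}/n$.
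\end{proposition}

So as $n\to\infty$ the trajectories of (\ref{model}) converge in law to a sequence of independent copies of $(X_t)$. We call this sequence the \emph{limiting network}.

\subsection{Related Work}
For (\ref{model}), convergence is established in \cite{source} when $m=n$. Fluctuation is established there with positive probability when $m\geq4$, $n<2m-1$ and $\eta$ is small, and with probability one from particular initial states. Zhang and Zhao \cite{zz} bound the probabilities of convergence and consensus in finite networks by means of order statistics, and observe fluctuations in simulations.

For $m=1$, the limit process is a discrete-time version of the mean-field Deffuant--Weisbuch model \cite{bkr,cf,ggl}. Proposition \ref{chaos} is proved by the standard interaction-tree argument of Graham and M\'el\'eard \cite{gm}, also used in \cite{ggl}. Hickok et al.\ \cite{hickok} and Chu and Porter \cite{cp} study a different group interaction, in which all members compromise together, and obtain convergence to clusters. In the reciprocal models of \cite{ggl,cp}, the mean of every convex function of the opinion is nonincreasing. This fails for (\ref{model}) when $m\geq2$, though we use a local form of it in Appendix D.1.

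The value $1/2$ is also the critical bound of the Deffuant model on $\mathbb Z$ \cite{lanchier,haggstrom}, where it separates consensus from frozen disagreement. The idea that a very small mass of nodes can destabilize clusters appears in Blondel, Hendrickx and Tsitsiklis \cite{bht}. Consensus in a weak sense without convergence of individual opinions was found for circle-valued opinions in \cite{ghh}.

\subsection{Problems of Interest}
Following \cite{source}, let $\mathsf E_{\rm fluctuation}$ be the event that at least one opinion fails to converge. For finite $n$ its probability is less than one. Indeed, with positive probability all initial opinions lie within $\eta$ of each other, and consensus follows. The question of almost sure fluctuation therefore belongs naturally to the limiting network. Define
\[
\pf=\PP\Big(\liminf_{t\to\infty}X_t<\limsup_{t\to\infty}X_t\Big).
\]
By the law of large numbers, $\pf$ is almost surely the fraction of fluctuating nodes in the limiting network. There, $\mathsf E_{\rm fluctuation}$ has probability one if $\pf>0$, and probability zero otherwise.

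\medskip
\noindent{\bf Example 1}. Let $m\geq2$. Suppose that most nodes hold the opinion $a$, and a dissenter holds $a+d$ with $\eta<d<m\eta$. The dissenter rejects every clique drawn from the majority. But a clique containing the dissenter and $m-1$ majority nodes has average $a+d/m$, which the majority accepts. So the dissenter disturbs a cluster that cannot attract it directly. \hfill$\square$

\medskip
Dissenters do move when they sample one another, so it is not clear that enough of them survive. We address the following questions, the first two of which are large-network versions of those in \cite{source}.
\begin{itemize}
\item[{\bf Q1}.] When do all opinions converge, and do their limits then agree?
\item[{\bf Q2}.] When does fluctuation occur almost surely?
\item[{\bf Q3}.] How frequent are the fluctuations, and how do they appear in finite networks?
\end{itemize}

\section{Main Results}

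\subsection{Almost Sure Convergence Conditions}
There are two elementary situations in which opinions converge. The first is a pathwise form of the classical result for pairwise interactions, included for comparison.

\begin{theorem}\label{conv}
(i) If $m=1$, then $\pf=0$ for every $\eta>0$.

(ii) Let $m\geq2$ and $\eta\geq1/2$, and let $\mu_0$ be symmetric. Then $X_t\to1/2$ almost surely, and
\[
\EE\big(X_t-\tfrac12\big)^2\leq\tfrac14\rho^t,\qquad \rho=1-\frac\delta2+\frac{\max\{\delta/2,\delta^2\}}m<1.
\]
\end{theorem}

\subsection{Opinion Fluctuations}
The following theorem is our main result.

\begin{theorem}\label{main}
Let $m\geq2$ and $0<\eta<1/2$.

(i) We have $\pf>0$. Hence $\PP(\mathsf E_{\rm fluctuation})=1$ in the limiting network.

(ii) If $\eta>1/m$, or if $\mu_0$ is symmetric and $\eta>1/(2m)$, then $\pf=1$.
\end{theorem}

For symmetric $\mu_0$, every $m\geq2$ and every $\delta\in(0,1)$, the limiting network therefore satisfies
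\[
\PP(\mathsf E_{\rm fluctuation})=\begin{cases}1,&\eta<1/2,\\0,&\eta\geq1/2,\end{cases}
\]
and all opinions converge only when they reach consensus. This answers Q1 and Q2. The next theorem gives the size of the effect when $\eta>1/m$.

\begin{theorem}\label{rate}
Let $\mu_0$ be symmetric and $1/m<\eta<1/2$, and put $j=\lceil m(1-2\eta)\rceil$. Then, as $t\to\infty$,
\[
\EE\big(X_t-\tfrac12\big)^2=t^{-1/j+o(1)},\qquad
\PP\Big(|X_{t+1}-X_t|\geq\frac\delta{4m}\Big)=t^{-1/j+o(1)}.
\]
\end{theorem}

In this range, successive opinion polls would show an approach to consensus, although no individual opinion converges. The integer $j$ is the number of fellow extremists that an otherwise centrist clique must contain to be acceptable to an extremist. The exponent does not depend on $\delta$ or $\mu_0$.

\subsection{Finite Networks}
For the network (\ref{model}) with $n$ nodes, the mean distance travelled by an opinion is
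\[
D_n=\frac1n\sum_{i=1}^n\sum_{t=0}^\infty|x_i(t+1)-x_i(t)|\in[0,\infty].
\]

\begin{theorem}\label{finite}
Fix $m\geq2$.

(i) Let $\eta<1/2$. There are $\alpha<\beta$ and $q>0$ such that, for every $K$, with probability tending to one as $n\to\infty$, at least $qn$ opinions cross $[\alpha,\beta]$ at least $K$ times. In particular, $D_n\to\infty$ in probability.

(ii) Let $\eta>1/2$ and let $\mu_0$ be symmetric. Then $\lim_{K\to\infty}\limsup_{n\to\infty}\PP(D_n>K)=0$.

(iii) Let $\eta>1/m$ and $n\geq2m-1$. Then all opinions converge to a common limit almost surely.
\end{theorem}

Part (iii) shows that the order of limits in Theorem \ref{main} matters. For $1/m<\eta<1/2$, each large finite network eventually reaches consensus, but only after a number of oscillations that diverges with $n$. Part (iii) also explains the consensus observed in \cite[Example 1]{source} for $n=20$, $m=4$ and $\eta=0.3$.

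\subsection{Further Discussions}
The proof of Theorem \ref{main}(i) is by contradiction. If all opinions converge, their limits form finitely many clusters. The mass of dissenters within distance $m\eta$ of a cluster must then be summable over time, since otherwise they disturb each member infinitely often. On the other hand, a node out of reach of all clusters can approach one only by sampling another dissenter. This is too slow for all such nodes to be absorbed while their mass near the clusters stays summable.

The main obstacle is that an average of cluster values might lie at distance exactly $\eta$ from a cluster, and carry dissenters into it. Since the dynamics selects the cluster values, this coincidence cannot be dismissed as nongeneric. We exclude it by showing that it would make dissenters multiply geometrically.

\section{Conclusions}
For cliques of any fixed size $m\geq2$ and symmetric initial laws with support $[0,1]$, the limiting network reaches consensus when $\eta\geq1/2$ and fluctuates almost surely when $\eta<1/2$. Three questions remain open. We do not know whether $\pf=1$ for uniform initial opinions and $\eta\leq1/(2m)$. For $\eta\leq1/m$ and $\eta<1/2$, we do not know whether the distribution $\mu_t$ converges, and we do not exclude a limit with several atoms. We also have not determined how long the fluctuations last in a finite network.

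\section*{Appendix}

\section*{A. Proof of Proposition \ref{chaos}}
Put $\mathrm V_T=\{1,\dots,k\}$ and $\mathrm V_t=\mathrm V_{t+1}\cup\bigcup_{i\in\mathrm V_{t+1}}\mathcal N_i(t)$ for $t=T-1,\dots,0$. Reveal the members of these cliques one at a time, going backward in time. At most $R=k(m+1)^T$ labels appear, counting $1,\dots,k$. Each draw repeats an earlier label with conditional probability at most $R/n$. So with probability at least $1-R^2/n$ there is no repetition.

Condition on any realization of the cliques without repetition. The sets $\{i\}\cup\mathcal N_i(t)$, $i\in\mathrm V_{t+1}$, are then disjoint subsets of $\mathrm V_t$ with $m+1$ elements each. By induction on $t$, the paths $(x_i(s))_{s\leq t}$, $i\in\mathrm V_t$, are independent copies of $(X_s)_{s\leq t}$. Take $t=T$. \hfill$\square$

\section*{B. Proof of Theorem \ref{conv}}

\subsection*{B.1 Pairwise Interactions}
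For $m=1$, the pair $(X_t,Y_t)$ is exchangeable. For continuous convex $\phi$,
\[
\phi(X_{t+1})-\phi(X_t)\leq\delta\big(\phi(Y_t)-\phi(X_t)\big)\mathbf 1\{|X_t-Y_t|\leq\eta\},
\]
and the right side has mean zero. So all moments of $\mu_t$ converge, and $\mu_t$ has a weak limit $\pi$. Exchangeability also gives
\[
\EE X_t^2-\EE X_{t+1}^2=\frac{1-\delta}\delta\,\EE(X_{t+1}-X_t)^2 .
\]
Hence the increments tend to zero almost surely and in mean square. It follows that no two points of $A=\operatorname{supp}\pi$ are at a distance in $(0,\eta)$, so $A$ is finite.

The distance from $X_t$ to $A$ tends to zero in probability, so almost surely some $a\in A$ is a limit point of the path. If the path does not converge, its limit points fill a nondegenerate interval containing $a$. It then visits $\{x:2s\leq|x-a|\leq\eta-2s\}$ infinitely often, for some rational $s>0$. At each late visit it jumps by at least $\delta s$ with conditional probability at least $\pi(\{a\})/2$. By the conditional Borel--Cantelli lemma it makes infinitely many such jumps, which has probability zero.

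\subsection*{B.2 Consensus for $\eta\geq1/2$}
Subtract $1/2$ from all opinions. Then $X_t$ and $Y_t$ are independent and symmetric on $[-1/2,1/2]$. Given $u=|X_t|$ and $v=|Y_t|$, their signs may be taken to be independent and fair. Equal signs always lead to acceptance, and opposite signs do so if $u+v\leq\eta$. The conditional mean of $X_{t+1}^2$ is therefore $(1-\delta)^2u^2+\delta^2v^2$ if $u+v\leq\eta$, and otherwise it is
\[
\tfrac12u^2+\tfrac12\big((1-\delta)u+\delta v\big)^2\leq(1-\delta/2)u^2+(\delta/2)v^2.
\]
Since $\EE Y_t^2=\EE X_t^2/m$, we obtain $\EE X_{t+1}^2\leq\rho\,\EE X_t^2$. Thus $\sum_tX_t^2<\infty$ almost surely. \hfill$\square$

\section*{C. Proof of Theorem \ref{main}}
Let $m\geq2$ and $\eta<1/2$. We first note that
\begin{equation}\label{support}
\operatorname{supp}\mu_t=[0,1]\quad\text{for all }t.
\end{equation}
Indeed, if $\mu_t$ has full support, so does $\nu_t$. Since $\eta<1/2$, every $x\in[0,1]$ then rejects $Y_t$ with positive probability. So every set charged by $\mu_t$ is charged by $\mu_{t+1}$.

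\subsection*{C.1 Limits of Convergent Opinions}
Define a measure $\pi$ of total mass $1-\pf$ by
\[
\pi(B)=\PP(X_t\text{ converges to a point of }B).
\]
Let $A=\operatorname{supp}\pi$, and let $M\supseteq A$ be the set of averages of $m$ points of $A$, with repetitions allowed. Fatou's lemma gives
\begin{equation}\label{fatou}
\liminf_{t\to\infty}\mu_t(U)\geq\pi(U)\quad\text{for open }U.
\end{equation}

\begin{lemma}\label{summable}
Let $a\in A$.

(i) $\sum_t\nu_t(K)<\infty$ for every compact $K\subset\{y:0<|y-a|<\eta\}$.

(ii) $\sum_t\mu_t(K)<\infty$ for every compact $K\subset\{x:0<|x-a|<m\eta\}$.

(iii) $|z-a|\geq\eta$ for every $z\in M\setminus\{a\}$. Distinct points of $A$ are at least $m\eta$ apart, so $A$ and $M$ are finite.
\end{lemma}
{\it Proof.} (i) Choose $s>0$ with $2s\leq|y-a|\leq\eta-2s$ on $K$. With positive probability, $X_t$ converges to a point of $(a-s,a+s)$. If the series diverges, the independent variables $Y_t$ lie in $K$ infinitely often almost surely. On the former event, each sufficiently late occurrence moves $X_t$ by at least $\delta s$. This contradicts convergence.

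(ii) For small $s>0$, the closed $s$-neighborhood $K'$ of $a+(K-a)/m$ satisfies the hypothesis of (i). Taking one member in $K$ and the others near $a$ gives
\[
\nu_t(K')\geq\mu_t(K)\,\mu_t\big((a-s,a+s)\big)^{m-1}.
\]
By (\ref{fatou}), the last factor is eventually bounded below by a positive constant.

(iii) By (\ref{fatou}), every neighborhood $U$ of a point of $M$ has $\liminf_t\nu_t(U)>0$. So the first claim follows from (i). For the second, take $z=a+(a'-a)/m$ with $a'\in A$. \hfill$\square$

\subsection*{C.2 Excluding Distance Exactly $\eta$}

\begin{lemma}\label{strict}
If $\pf=0$, then $|z-a|>\eta$ for all $a\in A$ and $z\in M\setminus\{a\}$.
\end{lemma}
{\it Proof.} Since $\pf=0$, we have $\mu_t\to\pi$ weakly. Put $p=\frac12\min_{a\in A}\pi(\{a\})^m>0$. For every $\epsilon>0$, the probability that $Y_t$ is within $\epsilon$ of $M$ tends to one. Moreover, for all large $t$,
\begin{equation}\label{rates}
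\PP(|Y_t-z|\leq\epsilon)\geq p\quad(z\in M),\qquad \PP(|X_t-a|\leq\epsilon)^m\geq p\quad(a\in A).
\end{equation}

Suppose the lemma fails. After a reflection if necessary, there is $a\in A$ with $a+\eta\in M$. Put $z_0=a$ and $z_1=a+\eta$. Continue through consecutive points $z_1<\dots<z_r=:b$ of $M$ for as long as the gaps are strictly smaller than $\eta$. The case $r=1$ is allowed. Lemma \ref{summable}(iii) and the choice of $b$ give
\begin{equation}\label{gaps}
M\cap(a-\eta,a)=M\cap(b,b+\eta)=\emptyset,\qquad A\cap(a,b)=\emptyset.
\end{equation}
Write $J(s)=[a+s,b-s]$ and $u_t(s)=\mu_t(J(s))$. By (\ref{support}) and (\ref{gaps}), for each small $s>0$ the sequence $u_t(s)$ is positive and tends to zero. We will show that it must grow.

We fix some constants. Choose $\gamma\in(0,\eta]$ with $z_i-z_{i-1}\leq\eta-\gamma$ for $2\leq i\leq r$. Choose an integer $q\geq1$ with $(1-\delta)^q\eta\leq\gamma/4$, and put $\ell=rq$ and $\theta=(1-\delta)/2$. The points
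\[
a^*=(1-\delta)a+\delta z_1,\qquad b^*=(1-\delta)b+\delta z_{r-1}
\]
lie in $(a,b)$. Fix $0<s_0\leq\delta\eta/(4m)$ so small that $a^*,b^*\in J(3s_0/\theta)$.

Now let $s\in(0,s_0]$ and put $\epsilon=\frac14\min\{\gamma,\theta^{\ell+1}s\}$. In Steps 1--4, ``near'' means within distance $\epsilon$, and $t$ is large depending on $s$. It is essential that $p$ and $\ell$ do not depend on $s$.

\medskip
\noindent{\em Step 1: opinions remain between $a$ and $b$.} Let $x\in J(\sigma)$, where $\epsilon\leq\theta\sigma$, and let $y$ be near some $z\in M$. If $x$ accepts $y$, then $a-\eta<z<b+\eta$, so $z\in[a,b]$ by (\ref{gaps}). Since $(1-\delta)\sigma-\delta\epsilon\geq\theta\sigma$, we get
\[
F(x,y)\in J(\theta\sigma).
\]
This also holds if $x$ rejects $y$.

\medskip
\noindent{\em Step 2: they return to $J(s_0)$.} Let $x\in J(s)$. If $x\in J(s_0/\theta)$, Step 1 gives $F(x,y)\in J(s_0)$ for every $y$ near $M$. If $x<a+s_0/\theta$, then $x$ accepts every $y$ near $z_1$, because $0<y-x\leq\eta+\epsilon-s\leq\eta$. The result is within $s_0/\theta$ of $a^*$, and so lies in $J(s_0)$. If $x>b-s_0/\theta$, the same argument applies with $z_{r-1}$ and $b^*$. By (\ref{rates}),
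\begin{equation}\label{return}
u_{t+1}(s_0)\geq p\,u_t(s).
\end{equation}

\noindent{\em Step 3: they visit $H=[a+\eta/2,a+3\eta/2]$.} If $|x-z|\leq\eta-\epsilon$ and $y$ is near $z$, then $x$ accepts $y$, and
\[
|F(x,y)-z|\leq(1-\delta)|x-z|+\delta\epsilon\leq\eta-\epsilon.
\]
After $q$ or more such updates, the distance to $z$ is at most $\gamma/4+\epsilon\leq\gamma/2$.

Given $x\in J(s)$, let $i\geq1$ be least with $x\leq z_i$. Then $z_i-x\leq\eta-\min\{s,\gamma\}\leq\eta-\epsilon$. Prescribe $q$ averages near $z_i$, then $q$ near $z_{i-1}$, and so on down to $z_1$. Continue with $z_1$ until $\ell$ steps have been used. At each change of target, the distance to the new target is at most $\eta-\gamma/2\leq\eta-\epsilon$. So all these averages are accepted, and the final opinion lies in $H$. Hence
\begin{equation}\label{visit}
\mu_{t+\ell}(H)\geq p^\ell u_t(s).
\end{equation}

\noindent{\em Step 4: they pull new opinions away from $a$.} Let $E_1$ be the event that $X_t\in J(s)$ and that $Y_t,\dots,Y_{t+\ell}$ are all near $M$. By independence, $\PP(E_1)=(1-o(1))u_t(s)$. On $E_1$, Step 1 gives $X_{t+\ell}\in J(\theta^\ell s)$ and $X_{t+\ell+1}\in J(\theta^{\ell+1}s)$.

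Let $E_2$ be the event that $X_{t+\ell}$ is near $a$, the first member of the clique at time $t+\ell$ lies in $H$, and its other members are near $a$. By (\ref{rates}) and (\ref{visit}), $\PP(E_2)\geq p^{\ell+1}u_t(s)$. On $E_2$, since $m\geq2$,
\[
\frac\eta{2m}-\epsilon\leq Y_{t+\ell}-a\leq\frac{3\eta}4+\epsilon.
\]
As $\epsilon\leq s_0\leq\delta\eta/(4m)\leq\eta/8$, this average is accepted and $X_{t+\ell+1}\in J(s_0)$. The events $E_1$ and $E_2$ are disjoint, because $\epsilon<\theta^\ell s$. Therefore, for large $t$,
\begin{equation}\label{growth}
u_{t+\ell+1}(\theta^{\ell+1}s)\geq\big(1+\tfrac12p^{\ell+1}\big)u_t(s).
\end{equation}

\noindent{\em Step 5: iteration.} Choose $k$ with $p(1+\frac12p^{\ell+1})^k\geq2$. Apply (\ref{growth}) $k$ times, starting from $s=s_0$, and then apply (\ref{return}). Only finitely many values of $s$ are involved. So for all sufficiently large $t$,
\[
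u_{t+k(\ell+1)+1}(s_0)\geq2u_t(s_0).
\]
This is impossible for a positive bounded sequence. \hfill$\square$

\subsection*{C.3 Proof of Part (i)}
Suppose that $\pf=0$, and let $d(x)$ be the distance from $x$ to $A$. By Lemma \ref{strict}, distinct points of $A$ are more than $m\eta\geq2\eta$ apart. The finitely many closed intervals $[a-\eta,a+\eta]$, $a\in A$, are thus disjoint, and each has length less than one. They cannot cover the connected set $[0,1]$. So we can choose $s>0$ such that
\[
O=\{x\in[0,1]:d(x)>\eta+s\}\neq\emptyset,\qquad (1+\delta)\eta+s<m\eta,
\]
and such that $|z-a|>\eta+2s$ for all $a\in A$ and $z\in M\setminus\{a\}$. Put
\[
Z=\{x\in[0,1]:s\leq d(x)\leq(1+\delta)\eta+s\},\qquad v_t=\mu_t(O),\qquad\zeta_t=\mu_t(Z).
\]
By (\ref{support}), $v_t>0$. Since $X_t$ converges to a point of $A$, we have $v_t\to0$. By Lemma \ref{summable}(ii), $\sum_t\zeta_t<\infty$.

Consider a step with $X_t\in O$ and $X_{t+1}\notin O$. Then $|X_{t+1}-a|\leq\eta+s$ for some $a\in A$. Steps have length at most $\delta\eta$, so $X_t\in O\cap Z$. If $X_t>a+\eta+s$, then
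\[
a+s<X_t-\eta\leq Y_t\leq X_{t+1}\leq a+\eta+s.
\]
The other case is symmetric, so $s<|Y_t-a|\leq\eta+s$ in both cases. If every member of the clique were within $s$ of $A$, then $Y_t$ would be within $s$ of some $z\in M$. This $z$ would satisfy $0<|z-a|\leq\eta+2s$, which is excluded. So some member lies in $O\cup Z$.

The members are independent of $X_t$. It follows that
\[
v_t-v_{t+1}\leq\mu_t(O\cap Z)\cdot m(v_t+\zeta_t)\leq m\min\{v_t,\zeta_t\}(v_t+\zeta_t)\leq2m\zeta_tv_t.
\]
Choose $T$ with $2m\zeta_t\leq1/2$ for all $t\geq T$. Then
\[
\liminf_{t\to\infty}v_t\geq v_T\prod_{t\geq T}(1-2m\zeta_t)>0,
\]
which contradicts $v_t\to0$. Hence $\pf>0$.

\subsection*{C.4 Proof of Part (ii)}
Suppose that $\pf<1$, so that $A\neq\emptyset$. The distance $d$ to $A$ is at most $1$ on $[0,1]$. If $\mu_0$ is symmetric, so is $A$, and then $d\leq1/2$. Under either hypothesis, $\max_{[0,1]}d<m\eta$. Lemma \ref{summable}(ii) now gives $\sum_t\PP(d(X_t)\geq s)<\infty$ for every $s>0$. So $d(X_t)\to0$ almost surely. Points of $A$ are at least $m\eta$ apart and steps have length at most $\delta\eta$, so $X_t$ converges almost surely. This contradicts part (i). \hfill$\square$

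\section*{D. Proof of Theorem \ref{rate}}
Subtract $1/2$ from all opinions, so that $X_t$ is symmetric on $[-1/2,1/2]$. Put $V_t=\EE X_t^2$. Positive constants $c,C$ do not depend on $t$ and may change from line to line.

\subsection*{D.1 The Variance Tends to Zero}
Let $a=\sup\{x:\PP(X_t<x)\to0\}\in[-1/2,0]$. By symmetry it suffices to prove $a=0$, so suppose $a<0$. Choose $\epsilon>0$ so small that
\[
\frac\eta m+2m\epsilon\leq\eta,\qquad\frac1m+2\epsilon\leq\eta,\qquad
a+\epsilon\leq\min\Big\{\frac{m-1}m(a-\epsilon),\ \delta(a-\epsilon)\Big\}.
\]
Put $\phi(x)=\max\{a+\epsilon-x,0\}$ and $L_t=\EE\phi(X_t)$. By the definition of $a$, the sequence $L_t$ does not tend to zero.

Take independent $\xi_0,\dots,\xi_m$ with law $\mu_t$. Let $y_i$ be the average of those other than $\xi_i$, and put $\xi_i'=F(\xi_i,y_i)$. The variable $\Delta=\sum_i(\phi(\xi_i')-\phi(\xi_i))$ is bounded by $m+1$ and has mean $(m+1)(L_{t+1}-L_t)$. The event $E$ that all $\xi_i\geq a-\epsilon$ has probability $1-o(1)$.

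We claim that $\Delta\leq0$ on $E$. This is clear if no term is positive. If term $i$ is positive, then $y_i<a+\epsilon$ and $0<\xi_i-y_i\leq\eta$. The other $\xi_l$ then lie in $[a-\epsilon,a-\epsilon+2m\epsilon]$, and so does $y_i$. It follows that $|y_l-\xi_l|\leq\eta/m+2m\epsilon\leq\eta$ for $l\neq i$. Thus all $m+1$ averages are accepted, and convexity gives
\[
\phi(\xi_l')\leq(1-\delta)\phi(\xi_l)+\frac\delta m\sum_{k\neq l}\phi(\xi_k),\qquad 0\leq l\leq m.
\]
Summing over $l$ proves the claim.

Next let $E'\subset E$ be the event that $\xi_0\geq0$ and $\xi_1,\dots,\xi_m\in[a-\epsilon,a+\epsilon]$. On $E'$, for $i\geq1$, we have $y_i\geq a+\epsilon$ and $0\leq y_i-\xi_i\leq1/m+2\epsilon\leq\eta$. Hence $\phi(\xi_i')\leq(1-\delta)\phi(\xi_i)$. Also $\xi_0'\geq\delta(a-\epsilon)$, so $\phi(\xi_0')=0$. Since $0\leq\phi\leq1$, we get $\Delta\leq-\delta\phi(\xi_1)\cdots\phi(\xi_m)$ on $E'$. As $\PP(\xi_0\geq0)\geq1/2$,
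\[
L_{t+1}\leq L_t-\frac\delta{2(m+1)}L_t^m+o(1).
\]
At late times, $L_t$ therefore decreases by a fixed amount whenever it exceeds a given positive level, and never increases by more than $o(1)$. So $L_t\to0$, a contradiction. Hence $V_t\to0$.

\subsection*{D.2 Tail Inequalities}
Put $\kappa=1/(2m)$ and $G_t(y)=\PP(Y_t\geq y)$. Let $S$ be the sum of $m-1$ members of the clique. If $Y_t\geq y>0$, then some member is at least $y$ and the others sum to at least $my-1/2$. So
\[
G_t(y)\leq m\,\PP(X_t\geq y)\,\PP(S\geq my-1/2).
\]
By symmetry, $G_t(y-\kappa)\geq\frac12\PP(S\geq my-1/2)$ and $\PP(X_t\geq y)\leq V_t/(2y^2)$. Therefore
\begin{equation}\label{tail}
G_t(y)\leq\frac{mV_t}{y^2}\,G_t(y-\kappa),\qquad y>0.
\end{equation}

The definition of $j$ reads $(j-1)\kappa<1/2-\eta\leq j\kappa$. Divide $[2\kappa,1/2]$ into $N$ intervals of equal length $h$, with $N$ so large that
\[
h\leq\delta\kappa,\qquad h\leq\eta-2\kappa,\qquad 1/2-h-\eta>(j-1)\kappa.
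\]
For $0\leq i\leq N$, put $b_i=1/2-ih$, $U_t^i=\PP(X_t>b_i)$ and $\lambda_t^i=G_t(b_i-\eta)$. Note that $U_t^0=0$ and $U_t^i\leq CV_t$.

Let $i<N$. An opinion $x\in(b_{i+1},b_i]$ accepts every average in $[x-\eta,b_i-\kappa)$, and then moves to at most $b_i-\delta\kappa\leq b_{i+1}$. By (\ref{tail}) and $\eta>2\kappa$, such an average has probability at least $(1-CV_t)G_t(x-\eta)$. Conversely, an opinion can cross $b_{i+1}$ upward only if $Y_t>b_{i+1}$. Applying (\ref{tail}) twice bounds the probability of this by $CV_t^2G_t(b_{i+1}-2\kappa)\leq CV_t^2\lambda_t^i$. Thus
\begin{equation}\label{flux}
U_{t+1}^{i+1}\leq U_t^{i+1}-(1-CV_t)\Lambda_t^i+CV_t^2\lambda_t^i,
\end{equation}
where
\[
\Lambda_t^i=\EE\big[G_t(X_t-\eta);\ b_{i+1}<X_t\leq b_i\big]\geq\lambda_t^i\,(U_t^{i+1}-U_t^i).
\]
For large $t$ this implies
\begin{equation}\label{layers}
U_{t+1}^{i+1}\leq(1-\lambda_t^i)U_t^{i+1}+\lambda_t^i\,(U_t^i+CV_t^2).
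\end{equation}
We also have $\EE((1-\delta)X_t+\delta Y_t)^2=((1-\delta)^2+\delta^2/m)V_t\leq(1-\delta/2)V_t$. Rejection requires $|X_t|>b_N$ or $|Y_t|>\eta-b_N>0$. By independence and Chebyshev's inequality,
\begin{equation}\label{core}
V_{t+1}\leq(1-\delta/2)V_t+U_t^N+CV_t^2.
\end{equation}

\subsection*{D.3 Comparison with the Extremists}
Let $v_t=U_t^1$, which is positive by (\ref{support}), and let $r_t=\lambda_t^1$. An opinion above $b_1$ can move only if $Y_t\geq b_1-\eta$. This fact and $j$ applications of (\ref{tail}) give
\begin{equation}\label{edge}
v_{t+1}\geq(1-r_t)v_t,\qquad r_t\leq CV_t^j.
\end{equation}
Fix $\epsilon\in(0,1/2)$. We claim that
\begin{equation}\label{compare}
cv_t\leq V_t\leq C_\epsilon v_t^{1-\epsilon}.
\end{equation}
The first inequality is clear. For the second, put $w_t=v_t^{1-\epsilon}$. Since $r_t\to0$, we can take $t_0$ so large that for $t\geq t_0$, inequality (\ref{layers}) holds, $r_t\leq\delta/2$, and
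\[
w_{t+1}\geq\big(1-(1-\epsilon/2)r_t\big)w_t.
\]
For $T>t_0$ and a nonnegative sequence $u$, write $\|u\|=\max_{t_0\leq t\leq T}u_t/w_t$. If $u_{t+1}\leq(1-\lambda_t)u_t+\lambda_tf_t$ with $r_t\leq\lambda_t\leq1$ and $f_t\geq0$, then
\begin{equation}\label{norm}
\|u\|\leq B:=\frac{u_{t_0}}{w_{t_0}}+\frac2\epsilon\|f\|.
\end{equation}
Indeed, for $t_0\leq t<T$, the bound $u_t\leq Bw_t$ implies $u_{t+1}\leq B(1-(1-\epsilon/2)\lambda_t)w_t\leq Bw_{t+1}$.

Now $\|U^1\|\leq1$, and $\lambda_t^i\geq r_t$ for $i\geq1$. Apply (\ref{norm}) to (\ref{layers}) for $i=1,\dots,N-1$, and then to (\ref{core}) with $\lambda_t=\delta/2$. The result is
\[
\|V\|\leq C'+C''\,\|V\|\sup_{t\geq t_0}V_t,
\]
where $C'$ does not depend on $T$, and $C''$ depends on neither $T$ nor $t_0$. Choose $t_0$ with $C''\sup_{t\geq t_0}V_t\leq1/2$. Then $\|V\|\leq2C'$ for all $T$, which proves (\ref{compare}).

\subsection*{D.4 The Exponent}
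Put $\theta=j(1-\epsilon)$. By (\ref{edge}) and (\ref{compare}), $v_{t+1}\geq v_t(1-C_\epsilon v_t^\theta)$. So the increments of $v_t^{-\theta}$ are eventually bounded above, and $v_t\geq c_\epsilon t^{-1/\theta}$ for large $t$.

For the upper bound, use (\ref{flux}) with $i=0$. We have $\Lambda_t^0\geq\lambda_t^0v_t$, and $V_t^2=o(v_t)$ by (\ref{compare}). Hence $v_{t+1}\leq v_t-\Lambda_t^0/2$ for large $t$. Suppose that $X_t>b_1$, that the first $j$ members are at least $X_t$, and that the other members are nonnegative. Then $Y_t\geq jX_t/m\geq X_t-\eta$, since $1/2-j\kappa\leq\eta$. Symmetry and exchangeability therefore give
\[
\Lambda_t^0\geq2^{-m}\,\frac{v_t^{j+1}}{j+1}.
\]
So $v_{t+1}\leq v_t-cv_t^{j+1}$, which yields $v_t\leq Ct^{-1/j}$. Since $\epsilon$ is arbitrary, (\ref{compare}) shows that both $v_t$ and $V_t$ are $t^{-1/j+o(1)}$.

Finally, Chebyshev's inequality gives $\PP(|X_{t+1}-X_t|\geq\delta/(4m))\leq CV_t$. Such a step does occur if one member exceeds $b_1>1/3$, while $X_t$ and the other members lie in a sufficiently small fixed neighborhood of zero. This has probability at least $(1-o(1))v_t$. \hfill$\square$

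\section*{E. Proof of Theorem \ref{finite}}

\subsection*{E.1 Oscillations below $1/2$}
By Theorem \ref{main}, there are rationals $\alpha<\beta$ such that $X_t$ crosses $[\alpha,\beta]$ infinitely often with some probability $3q>0$. Given $K$, choose $T$ so that it makes $K$ crossings by time $T$ with probability at least $2q$. By Proposition \ref{chaos} with $k=2$, exchangeability and Chebyshev's inequality, the fraction of nodes making $K$ crossings by time $T$ converges in probability to this number. If the fraction exceeds $q$, then $D_n\geq qK(\beta-\alpha)$.

\subsection*{E.2 Bounded Travel above $1/2$}
Let $\bar x(t)$ and $W(t)$ be the empirical mean and variance, and put $\sigma(t)=\frac1n\sum_i|x_i(t+1)-x_i(t)|$. Write $\EE_t$ for expectation given the opinions up to time $t$. Under $\EE_t$, each $\mathbf y_i(t)$ has mean $\bar x(t)$ and variance at most $W(t)/m$. Hence $\EE_t\sigma(t)\leq2\sqrt{W(t)}$.

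Put $\gamma=(\eta-1/2)/2$. If $|\bar x(t)-1/2|\leq\gamma$, then rejection by node $i$ requires $|\mathbf y_i(t)-\bar x(t)|>\gamma$. If also $W(t)\leq\delta\gamma^2/4$, then
\[
\EE_tW(t+1)\leq\frac1n\sum_i\EE_t\big(x_i(t+1)-\bar x(t)\big)^2\leq\Big(1-\frac\delta2\Big)W(t)+\frac{W(t)^2}{\gamma^2}\leq\Big(1-\frac\delta4\Big)W(t).
\]
Let $\tau$ be the first time $t\geq T$ at which one of these two conditions fails. Put
\[
e_{n,T}=\EE\big(x_1(T)-\tfrac12\big)^2=\EE W(T)+\EE\big(\bar x(T)-\tfrac12\big)^2.
\]
Then $\EE[W(t);\tau\geq t]\leq(1-\delta/4)^{t-T}e_{n,T}$ for $t\geq T$. Consequently $\EE\sum_{T\leq t<\tau}\sigma(t)\leq C\sqrt{e_{n,T}}$, with $C$ independent of $n$ and $T$. Since $|\bar x(t+1)-\bar x(t)|\leq\sigma(t)$, Markov's inequality applied to each way of failing gives $\PP(\tau<\infty)\leq C\sqrt{e_{n,T}}$. As $\sigma(t)\leq1$, we obtain $\PP(D_n>T+1)\leq C\sqrt{e_{n,T}}$. By Proposition \ref{chaos} and Theorem \ref{conv}(ii), $\limsup_ne_{n,T}\leq\rho^T$. Let $T\to\infty$.

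\subsection*{E.3 Eventual Consensus above $1/m$}
Let $\Omega$ be the compact set of limit points of the opinion vector. The smallest and largest opinions are monotone in time, so all $x\in\Omega$ have the same minimum $a$ and the same maximum $b$. Write $y_S$ for the average of $x$ over a clique $S$.

Apply the conditional Borel--Cantelli lemma to each ball with rational center and radius. Almost surely, for every $x\in\Omega$ and every $S$, the state tends to $x$ along a sequence of times at which all nodes select $S$. Passing to a subsequence gives $x'\in\Omega$ in which each $x_i'$ equals $x_i$ or $(1-\delta)x_i+\delta y_S$. The second value is taken whenever $|x_i-y_S|<\eta$.

Choose $x\in\Omega$ whose increasing rearrangement is lexicographically largest. There are no $i$ and $S$ with $0<y_S-x_i<\eta$. Otherwise, in passing to $x'$, the opinions below $y_S$ would stay below it and not decrease, one of them would increase, and all others would remain at least $y_S$. This contradicts maximality.

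Let $y_{\min}$ and $y_{\max}$ be the extreme clique averages of $x$. Exchanging members one at a time shows that consecutive clique averages differ by at most $1/m<\eta$. Hence no $x_i$ lies in $[y_{\min},y_{\max})$. The $m$th smallest opinion is at least $y_{\min}$, and so it is at least $y_{\max}$. Since $n\geq2m-1$, the $m$ largest opinions are all at least $y_{\max}$, their own average. They therefore all equal $b$.

If $a<b$, let $S$ consist of $m-1$ of these nodes and a node at $a$. Then $y_S\in(b-\eta,b)$, so $\max_ix_i'<b$, a contradiction. Thus $a=b$. \hfill$\square$

\end{document}
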